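# The Variational Gap of Parallel Variational Monte Carlo: Sharp Bounds for Every Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state space models are often trained by maximising a lower bound on the log-likelihood. Parallel variational Monte Carlo (PVMC) builds such a bound from all trajectories through $N$ particles per time-step. Its bound is known to be at least as tight as the importance weighted (IWAE) bound, but this ordering does not quantify the gap that remains on a sequence of length $T$. We prove that the gap is $\mathcal O(T/N)$ for all $T$ and $N$, assuming only moment bounds on pairs of consecutive states. Under uniform integrability we also find the exact leading term, uniformly in $T$. It is the sum of the $\chi^2$-divergences of the smoothing marginals from the proposals, divided by $2N$. Both results allow the likelihood estimator to have infinite variance. It follows that IWAE can need exponentially many samples in $T$ to match PVMC with a fixed number of particles.

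## 1. Introduction

A state-space model (SSM) explains a time series through a hidden Markov chain. When its components are neural networks the likelihood is intractable, and training usually relies on an evidence lower bound (ELBO). The *variational gap* between the log-likelihood and the ELBO measures how far the training objective is from the intended one.

The variational auto-encoder (VAE) bound uses one proposed trajectory (Kingma & Welling, 2014), and the IWAE bound averages the weights of $N$ independent trajectories (Burda et al., 2016). PVMC (Brady et al., 2026) averages over all $N^{T+1}$ trajectories that can be assembled from the same particles. Brady et al. evaluate this average by a parallel scan. Their Theorem 3.2 states that the PVMC bound is non-decreasing in $N$ and dominates the IWAE bound, which dominates the VAE bound.

This hierarchy gives neither the size of the PVMC gap nor its growth with $T$. The usual route to such estimates passes through the variance of the likelihood estimator. For PVMC that variance can be infinite for every $N$, even for a Gaussian chain with exact marginal proposals (Section 5.1). We work with the logarithm directly and obtain three results.

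- We bound the PVMC gap by $1/N$ times a sum of local terms, for every horizon and every number of particles. No factor in the local terms can be given a smaller exponent.
- We identify the exact first-order term of the gap, with no restriction on the relative size of $T$ and $N$.
- We strengthen the hierarchy by a margin that grows linearly in $T$ and persists when IWAE is given exponentially many samples.

Section 2 fixes notation and Section 3 states the results. Section 4 compares them with earlier work, Section 5 gives two examples, and Section 6 concludes. The appendices contain the proofs.

## 2. Background

**State-space models:** Let $x_0\sim P$, $x_t\sim M_t(\cdot\mid x_{t-1})$ and $y_t\sim H_t(\cdot\mid x_t)$, where all these laws have densities. Fix observations with $0<p(y_{0:T})<\infty$, and let $Q$ be the law of $x_{0:T}$ given $y_{0:T}$, with marginals $Q_t$. The proposal $V=V_0\otimes\dots\otimes V_T$ may depend on all the observations, and we assume $Q\ll V$. We call an SSM together with its observations and proposal a *model*. The weight of a trajectory is

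$$
w(x_{0:T})=P(x_0)\prod_{t=1}^T M_t(x_t\mid x_{t-1})\prod_{t=0}^T\frac{H_t(y_t\mid x_t)}{V_t(x_t)} .
$$

**Evidence lower bounds:** Draw all particles $X_t^i\sim V_t$ independently, and put

$$
\hat L^N=\frac1{N^{T+1}}\sum_{n_0,\dots,n_T=1}^N w(X_0^{n_0},\dots,X_T^{n_T}).
$$

The three bounds are

$$
\mathcal L^N_{\rm PVMC}=\mathbb E\log\hat L^N,\qquad
\mathcal L^N_{\rm IWAE}=\mathbb E\log\frac1N\sum_{i=1}^Nw(X^i_{0:T}),\qquad
\mathcal L_{\rm VAE}=\mathcal L^1_{\rm PVMC}.
$$

We study the gap $\Delta^N=\log p(y_{0:T})-\mathcal L^N_{\rm PVMC}$. The VAE gap is $\Delta^1=\mathcal D_{\rm KL}(V\,\|\,Q)$, which we assume to be finite throughout. In particular, $Q$ and $V$ are equivalent.

**Local quantities:** The law $Q$ is that of a Markov chain $\xi_{0:T}$. Let $r_t$ be the density of $\xi_t$ and $k_t(x,\cdot)$ the density of $\xi_t$ given $\xi_{t-1}=x$, both with respect to $V_t$. We choose positive versions and put $k_0=r_0$. Then $w/p(y_{0:T})=\prod_{t=0}^Tk_t$ almost everywhere.

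To keep the notation uniform, we attach one-point state spaces at times $-1$ and $T+1$, with $r_{-1}=r_{T+1}=k_{T+1}=1$. Writing $\mu(f)=\int f\,d\mu$, define

$$
\chi_t=V_t\big((r_t-1)^2\big),\qquad
\kappa_t=\iint k_t^2\,dQ_{t-1}dV_t,\qquad
d_t=-\iint\log k_t\,dV_{t-1}dV_t ,
$$

and set $\kappa_{-1}=1$. Thus $\chi_t=\chi^2(Q_t\|V_t)$, while $\kappa_t-1$ is the mean $\chi^2$-divergence of one smoothing transition from $V_t$. Jensen's inequality gives $\kappa_t\ge1+\chi_t$ and $d_t\ge0$. Also $\sum_{t=0}^Td_t=\Delta^1$. Finally, let

$$
\rho_t=\kappa_{t-1}\,\kappa_t\,(1+d_t).
$$

## 3. The variational gap of PVMC

### 3.1 A finite-sample bound

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every model and every $N\ge1$,*

$$
\Delta^N\le\frac CN\sum_{t=0}^T\rho_t . \tag{1}
$$

*In particular, if $\kappa_t\le\kappa$ for all $t$, then $\Delta^N\le C\kappa^2(T+1+\Delta^1)/N$.*

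*Proof.* See Appendix B. ∎

The proof gives $C=5\cdot10^6$, which we have not tried to optimise. Its main step splits the particles into two halves. On a block of length proportional to $N$, the first half carries substantial weight with probability at least $3/4$. When it does not, we fall back on the second half and cut the block in two. The number of blocks doubles while their cost is multiplied by $1/4$, so the costs are summable over all scales.

The product form of $\rho_t$ is necessary.

**Proposition 3.1.** *Let $(\alpha_1,\alpha_2,\alpha_3)\in[0,1]^3$ differ from $(1,1,1)$. If $\rho_t$ is replaced by $\kappa_{t-1}^{\alpha_1}\kappa_t^{\alpha_2}(1+d_t)^{\alpha_3}$, then (1) fails for every absolute constant $C$.*

*Proof.* See Appendix D.1. ∎

### 3.2 The exact leading term

For $B\ge0$, let $\tau_t(B)=\iint(k_t-B)_+^2\,dQ_{t-1}dV_t$. Fix a function $\omega:[0,\infty)\to[0,\infty)$ that tends to zero at infinity. Let $\mathcal M(\omega)$ be the class of all models, of any horizon, such that

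$$
\frac1{T+1}\sum_{t=0}^T\big[\tau_t(B)+(\rho_t-B)_+\big]\le\omega(B)\qquad\text{for all }B\ge0. \tag{2}
$$

This is uniform integrability, on average over time, of the moments in Theorem 3.1. Any single model with finite $\rho_t$ belongs to such a class. So does any family in which the time averages of $\mathbb E\,k_t(\xi_{t-1},\xi_t)^{1+\epsilon}$ and $\rho_t^{1+\epsilon}$ are bounded for some $\epsilon>0$.

**Theorem 3.2.** *For every such $\omega$,*

$$
\lim_{N\to\infty}\ \sup_{\mathcal M(\omega)}\ \frac1{T+1}\left|N\Delta^N-\frac12\sum_{t=0}^T\chi^2(Q_t\|V_t)\right|=0 .
$$

*Proof.* See Appendix C. ∎

**Remark 3.1.** The supremum includes all horizons, so $T$ may be fixed, proportional to $N$, or arbitrarily larger than $N$. The leading term involves only the marginals $Q_t$. A factorised proposal cannot represent dependence between states, and the VAE bound pays for this at every step. Under PVMC that cost is $o(1/N)$ per step.

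### 3.3 A hierarchy with a margin

Let $\delta_t=\iint(\sqrt{k_t}-1)^2\,dV_{t-1}dV_t$. This vanishes only if $\xi_t$ has law $V_t$ and is independent of $\xi_{t-1}$.

**Proposition 3.2.** *For all $N,\widetilde N\ge1$,*

$$
\mathcal L^N_{\rm PVMC}-\mathcal L^{\widetilde N}_{\rm IWAE}\ \ge\ \sum_{t=0}^T\Big(\delta_t-\frac{C\rho_t}N\Big)-3\log\widetilde N .
$$

*Proof.* See Appendix D.2. ∎

**Remark 3.2.** Suppose that $\delta_t$ averages at least $\delta>0$ and $\rho_t$ averages at most $\rho$. Then PVMC with any $N\ge2C\rho/\delta$ is strictly tighter than IWAE with any $\widetilde N<e^{\delta(T+1)/6}$. The hierarchy of Brady et al. compares the two bounds only for $\widetilde N\le N$.

## 4. Related work

The closest result is Theorem 3.2 of Brady et al. (2026). The same paper proves an $N^{-1/2}$ rate for $\hat L^N$ at fixed $T$ when $w$ has finite variance. The estimator also appears as tensor Monte Carlo (Aitchison, 2019) and as the independent particle filter with complete matching (Lin et al., 2005). Lai et al. (2022) explain the connection between these two methods. Kuntz et al. (2022) study general product-form estimators and obtain variance formulae and limit theorems for square-integrable integrands. Our assumptions do not imply that $w$ is square-integrable.

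For ordinary importance weighting, Maddison et al. (2017) and Domke & Sheldon (2018) show that the gap is asymptotic to the relative variance of a weight divided by $2N$. They assume a moment of order above two and an inverse moment. Theorem 3.2 reduces to their formula when $T=0$. Daudel et al. (2023) analyse the collapse of the IWAE bound in high dimension. The IWAE half of Proposition 3.2 is an elementary instance of that known phenomenon.

For particle filters, Cérou et al. (2011) and Whiteley et al. (2012) bound the relative variance of the likelihood estimator under mixing and drift conditions, respectively. Del Moral et al. (2026) prove time-uniform error bounds for time-homogeneous models under Lyapunov conditions. The nearest analogue of Theorem 3.2 is the lognormal limit theorem of Bérard et al. (2014), whose limiting mean has the same form as our leading term. That theorem concerns convergence in distribution when $T/N$ has a finite positive limit, and it assumes bounded potential ratios and geometric forgetting. We control the expected logarithm for all ratios $T/N$, with unbounded weights and no assumed rate of forgetting.

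Several of our tools are standard. Lemma A.1 is the subsampling argument of Burda et al. and Brady et al. Lemma A.2 is the usual superadditivity argument for directed polymers (Comets, 2017). Appendix C uses Doeblin's coupling, the Donsker–Varadhan change of measure, and a defensive mixture (Hesterberg, 1995).

## 5. Examples

Every Markov chain with transition densities is the smoothing law of an SSM with uninformative observations. We therefore specify $Q$ directly.

### 5.1 Linear Gaussian: infinite variance

Let $Q$ be the stationary Gaussian autoregression with marginals $\mathcal N(0,1)$ and lag-one correlation $\alpha\in(1/3,1)$. Let $V_t=\mathcal N(\mu,1)$. Gaussian integration gives $\chi_t=e^{\mu^2}-1$, $\kappa_0=e^{\mu^2}$, $d_0=\mu^2/2$ and, for $t\ge1$,

$$
\kappa_t=\frac{e^{\mu^2/(1-\alpha^2)}}{1-\alpha^2},\qquad
d_t=\frac12\log(1-\alpha^2)+\frac{\alpha^2}{1-\alpha^2}+\frac{\mu^2(1-\alpha)}{2(1+\alpha)} .
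$$

By stationarity, one function $\omega$ serves for all $T$. Hence, uniformly in $T$,

$$
\Delta^N=\frac{T+1}{2N}\big(e^{\mu^2}-1+o(1)\big).
$$

Since $\delta_t$ is a positive constant for $t\ge1$, Remark 3.2 also applies.

The weight $w$ has finite variance only if all eigenvalues of the matrix $(\alpha^{|s-t|})_{s,t}$ are below $2$. The Rayleigh quotient of the constant vector tends to $(1+\alpha)/(1-\alpha)>2$. Because $\hat L^N\ge N^{-(T+1)}w(X^1_{0:T})$, the estimator has infinite variance for all large $T$ and every $N$, even when $\mu=0$.

### 5.2 Exact marginals: the role of transitions

The marginals determine the leading term, but they do not suffice for a finite-sample bound. Take $T=1$, and let $V_t$ and $Q_t$ be uniform on $[0,1]$. Divide the interval into $2N^2$ equal cells and set

$$
k_1(x,x')=\tfrac12+N^2\,\mathbf 1\{x,x'\text{ share a cell}\}.
$$

Then $\chi_0=\chi_1=0$ and $\Delta^1\le\log2$. With probability at least $1/2$, no cell contains particles from both times, and then $W=\hat L^N/p(y_{0:T})$ equals $1/2$. Since $\Delta^N=\mathbb E(W-1-\log W)$ has a non-negative integrand, $\Delta^N>0.09$.

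## 6. Conclusion

The PVMC gap is at most of order $T/N$ under local moment conditions, and its leading term depends only on the smoothing marginals. A prescribed gap per time-step therefore needs a number of particles that does not grow with the horizon. Our constant in Theorem 3.1 is large, Theorem 3.2 comes without an explicit rate, and both results are restricted to factorised proposals. Removing these limitations remains open.

## References

- Aitchison, L. Tensor Monte Carlo: particle methods for the GPU era. *NeurIPS*, 2019.
- Bérard, J., Del Moral, P., and Doucet, A. A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability*, 19, 2014.
- Brady, J.-J., Nüsken, N., and Li, Y. Efficient learning of deep state space models via importance smoothing. *ICML*, 2026. arXiv:2605.21108.
- Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. *ICLR*, 2016.
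- Cérou, F., Del Moral, P., and Guyader, A. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'IHP Probabilités et Statistiques*, 47, 2011.
- Comets, F. *Directed Polymers in Random Environments*. Springer, 2017.
- Daudel, K., Benton, J., Shi, Y., and Doucet, A. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR*, 24, 2023.
- Del Moral, P., Gerber, M., and Jasra, A. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283, 2026.
- Domke, J. and Sheldon, D. Importance weighting and variational inference. *NeurIPS*, 2018.
- Hesterberg, T. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37, 1995.
- Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.
- Kuntz, J., Crucinio, F. R., and Johansen, A. M. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.
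- Lai, J., Domke, J., and Sheldon, D. Variational marginal particle filters. *AISTATS*, 2022.
- Lin, M. T., Zhang, J. L., Cheng, Q., and Chen, R. Independent particle filters. *JASA*, 100, 2005.
- Maddison, C. J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y. W. Filtering variational objectives. *NeurIPS*, 2017.
- Whiteley, N., Kantas, N., and Jasra, A. Linear variance bounds for particle approximations of time-homogeneous Feynman–Kac formulae. *Stochastic Processes and their Applications*, 122, 2012.

## A. Block estimators

We may assume that all $\rho_t$ are finite. We use the non-negative convex functions

$$
\varphi(z)=(-\log z)_+,\qquad\psi(z)=z-1-\log z,\qquad\zeta(z)=z\log z-z+1 .
$$

The function $\varphi$ is non-increasing and satisfies $\varphi(zz')\le\varphi(z)+\varphi(z')$. Since $\log_+z\le z/e$,

$$
\iint\varphi(k_t)\,dV_{t-1}dV_t\le d_t+1/e,\qquad V_t(\log_+r_t)\le1/e. \tag{3}
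$$

By Cauchy–Schwarz, every measurable set $A$ satisfies

$$
Q_t(A)\le\big(\kappa_tV_t(A)\big)^{1/2}. \tag{4}
$$

Put $c_{-1}=c_{T+1}=1$ and $c_t=\kappa_{t-1}(1+d_t)+\kappa_{t+1}(1+d_{t+1})$ for $0\le t\le T$. As $\rho_{T+1}=\kappa_T\le\rho_T$, we have

$$
\kappa_tc_t=\rho_t+\rho_{t+1}\quad(0\le t\le T),\qquad\sum_{t=0}^T\kappa_tc_t\le3\sum_{t=0}^T\rho_t. \tag{5}
$$

Let $V_t^n$ be the empirical measure of $X_t^1,\dots,X_t^n$. For $-1\le a<b\le T+1$, define

$$
Z^n_{a,b}(x_a,x_b)=\int\prod_{t=a+1}^bk_t(x_{t-1},x_t)\prod_{a<t<b}V^n_t(dx_t).
$$

Let $X_t\sim V_t$ be further independent draws. When its arguments are omitted, $Z^n_{a,b}$ is evaluated at $(X_a,X_b)$, and it then has mean one. Put

$$
\Gamma^n(a,b)=\mathbb E\varphi(Z^n_{a,b}),\qquad\Gamma^n(a,a)=0,\qquad W^n=Z^n_{-1,T+1}=\hat L^n/p(y_{0:T}).
$$

Thus $\Delta^n=\mathbb E\psi(W^n)$. By (3), $\Gamma^n(b-1,b)\le c_b$.

**Lemma A.1 (Subsampling).** *Let $n+n'\le N$. Compute $Z=Z^n_{a,b}$ from the first $n$ particles at each time, and let $Z'$ be the same estimator computed from the next $n'$, with the same endpoints. For $\lambda\in[0,1]$ and $\Phi\in\{\varphi,\psi,-\log\}$,*

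$$
\mathbb E\Phi(Z^N_{a,b})\le\mathbb E\Phi\big((1-\lambda)Z+\lambda Z'\big).
$$

*In particular, $\Gamma^n(a,b)$ is non-increasing in $n$.*

*Proof.* Condition on the endpoints and on the unordered collection of $N$ particles at each time. The orderings are uniform and independent across times. Hence both $Z$ and $Z'$ have conditional mean $Z^N_{a,b}$, and Jensen's inequality applies. ∎

**Lemma A.2 (Cutting).** *For $a<s<b$ and $\Phi\in\{\varphi,-\log\}$,*

$$
\Phi\big(Z^n_{a,b}(x,x')\big)\le V^n_s\Big(\Phi\big(Z^n_{a,s}(x,\cdot)\big)+\Phi\big(Z^n_{s,b}(\cdot,x')\big)\Big).
$$

*In particular, $\Gamma^n(a,b)\le\Gamma^n(a,s)+\Gamma^n(s,b)$, and all these quantities are finite.*

*Proof.* Apply Jensen's inequality to

$$
Z^n_{a,b}(x,x')=V^n_s\big(Z^n_{a,s}(x,\cdot)\,Z^n_{s,b}(\cdot,x')\big), \tag{6}
$$

and use $\Phi(zz')\le\Phi(z)+\Phi(z')$. Then take expectations. ∎

For $t>a$, define

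$$
\bar Z_{a,t}=V_t\big(Z^n_{a,t}(X_a,\cdot)\big),\qquad h_{a,t}=Z^n_{a,t}(X_a,\cdot)/\bar Z_{a,t}.
$$

Let $\mathbb E^*_{a,t}$ denote expectation weighted by the probability density $r_a(X_a)\bar Z_{a,t}$.

**Lemma A.3 (Relative entropy).**

*(i) For convex $\Phi\ge0$, both $V_t(\Phi(r_t))$ and $\mathbb E^*_{a,t}V_t(\Phi(h_{a,t}))$ are at most $\iint\Phi(k_t)\,dQ_{t-1}dV_t$.*

*(ii) Let $g_t\ge\gamma>0$ satisfy $V_t(g_t)=1$, and put $U_{a,b}=\prod_{a<t<b}V^n_t(g_t)$. Then*

$$
\mathcal K_{a,b}:=\mathbb E\Big[r_a(X_a)\bar Z_{a,b}\log\frac{\bar Z_{a,b}}{U_{a,b}}\Big]\le\frac1{\gamma n}\sum_{a<t<b}\mathbb E^*_{a,t}V_t\big((h_{a,t}-g_t)^2\big).
$$

*(iii) We have $\mathbb E[r_a(X_a)\zeta(\bar Z_{a,b})]\le n^{-1}\sum_{a<t<b}\kappa_t$.*

*Proof.* (i) The first bound is Jensen's inequality for $r_t=\int k_t(x,\cdot)\,Q_{t-1}(dx)$. The second is an equality when $t=a+1$. For larger $t$, the density $h_{a,t}$ is a mixture of the densities $k_t(X^i_{t-1},\cdot)$ with weights $Z^n_{a,t-1}(X_a,X^i_{t-1})/(n\bar Z_{a,t})$. Apply Jensen's inequality to this mixture and use

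$$
\mathbb E\big[r_a(X_a)Z^n_{a,s}(X_a,x)\big]=r_s(x). \tag{7}
$$

(ii) We have $\bar Z_{a,a+1}=1$ and $\bar Z_{a,t+1}=\bar Z_{a,t}V^n_t(h_{a,t})$. The quantity $\mathcal K_{a,b}$ is the KL divergence between the laws with densities $r_a(X_a)\bar Z_{a,b}$ and $r_a(X_a)U_{a,b}$. Under these laws, the particles at time $t$ have conditional densities $V^n_t(h_{a,t})$ and $V^n_t(g_t)$ given the past.

The second density is at least $\gamma$, and $V_t(h_{a,t}-g_t)=0$. So the conditional $\chi^2$-divergence, which dominates the conditional KL divergence, is at most $V_t((h_{a,t}-g_t)^2)/(\gamma n)$. The chain rule gives the claim.

(iii) Take $g_t=\gamma=1$ in (ii) and $\Phi(z)=(z-1)^2$ in (i). ∎

## B. Proof of Theorem 3.1

**Lemma B.1 (Doubling).** *If $\sum_{a<t<b}\kappa_t\le n/128$, then*

$$
\Gamma^{2n}(a,b)\le258(c_a+c_b)+\tfrac14\Gamma^n(a,b).
$$

*Proof.* For $b\le a+1$ the left side is at most $c_b$, so assume $b\ge a+2$. Define a random measure on interior paths by

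$$
\nu(dx_{a+1:b-1})=r_{a+1}(x_{a+1})\prod_{t=a+2}^{b-1}k_t(x_{t-1},x_t)\prod_{a<t<b}V^n_t(dx_t).
$$

Its mean is the law of $\xi_{a+1:b-1}$. Its total mass $\nu(1)$ is the average of $\bar Z_{a,b}$ over $X_a\sim Q_a$. Jensen's inequality and Lemma A.3(iii) give $\mathbb E\zeta(\nu(1))\le1/128$. Pinsker's inequality then gives $\mathbb E(1-\nu(1))_+\le1/16$.

The costs of entering and leaving the block are

$$
u(x)=V_a\Big(\varphi\big(k_{a+1}(\cdot,x)/r_{a+1}(x)\big)\Big),\qquad v(x)=V_b\big(\varphi(k_b(x,\cdot))\big).
$$

By (3), $V_{a+1}(u)\le1+d_{a+1}$ and $V_{b-1}(v)\le1+d_b$. Moreover, $u=0$ if $a=-1$, and $v=0$ if $b=T+1$. Markov's inequality and (4) therefore give, in all cases,

$$
Q_{a+1}(u>256c_a)\le\tfrac1{16},\qquad Q_{b-1}(v>256c_b)\le\tfrac1{16}.
$$

Let $\mathcal A$ be the set of interior paths with $u(x_{a+1})\le256c_a$ and $v(x_{b-1})\le256c_b$. Then $\mathbb E(1-\nu(\mathcal A))_+\le3/16$. So the event $G=\{\nu(\mathcal A)\ge1/4\}$ has probability at least $3/4$.

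Let $Z,Z'$ be as in Lemma A.1 with $n'=n$. On $G$,

$$
Z\ge\frac14\int\frac{k_{a+1}(X_a,x_{a+1})}{r_{a+1}(x_{a+1})}\,k_b(x_{b-1},X_b)\;\nu(dx_{a+1:b-1}\mid\mathcal A).
$$

Apply $\varphi$ and Jensen's inequality, and integrate over $X_a$ and $X_b$, which are independent of $\nu$. This yields $\mathbb E[\varphi(Z);G]\le\log4+256(c_a+c_b)$. Finally,

$$
\varphi\big((Z+Z')/2\big)\le\log2+\varphi(Z)\mathbf 1_G+\varphi(Z')\mathbf 1_{G^c},
$$

and $Z'$ is independent of $G$. Since $\log8\le2(c_a+c_b)$, Lemma A.1 completes the proof. ∎

**Lemma B.2.** *With $C_1=5.3\cdot10^5$, for all $a\le b$ and $n\ge1$,*

$$
\Gamma^n(a,b)\le516(c_a+c_b)+\frac{C_1}n\sum_{a<t<b}\kappa_tc_t .
$$

*Proof.* Assume $a<b$, and write $S=\sum_{a<t<b}\kappa_t$ and $\Sigma=\sum_{a<t<b}\kappa_tc_t$. Let $\sigma:\mathbb R\to\{a,\dots,b\}$ be a non-decreasing map that equals $a$ on $(-\infty,0)$, equals $b$ on $[S,\infty)$, and takes each interior value $t$ on an interval of length $\kappa_t$. For $j\ge0$, put $\ell_j=2^{j-8}$ and

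$$
I_j=\int_{\mathbb R}\Gamma^{2^j}\big(\sigma(z),\sigma(z+\ell_j)\big)\,dz .
$$

The integrand vanishes outside $[-\ell_j,S)$. We also have

$$
E_j:=\int_{-\ell_j}^S\big(c_{\sigma(z)}+c_{\sigma(z+\ell_j)}\big)\,dz=\ell_j(c_a+c_b)+2\Sigma .
$$

Since $\ell_0<1\le\kappa_t$, we have $\sigma(z+\ell_0)\le\sigma(z)+1$. Hence $I_0\le E_0$.

For $j\ge1$, the values $\kappa_t$ with $\sigma(z)<t<\sigma(z+\ell_j)$ sum to at most $\ell_j=2^{j-1}/128$. Apply Lemma B.1 with $n=2^{j-1}$, and cut its last term at $\sigma(z+\ell_{j-1})$ by Lemma A.2. Integration gives

$$
I_j\le258E_j+\tfrac14\cdot2I_{j-1}.
$$

As $E_j$ increases with $j$, induction gives $I_j\le516E_j$.

For every $z$, Lemma A.2 also gives

$$
\Gamma^{2^j}(a,b)\le\sum_{i\in\mathbb Z}\Gamma^{2^j}\big(\sigma(z+i\ell_j),\sigma(z+(i+1)\ell_j)\big).
$$

Averaging over $z\in[0,\ell_j)$ shows that

$$
\Gamma^{2^j}(a,b)\le I_j/\ell_j\le516(c_a+c_b)+1032\,\Sigma/\ell_j .
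$$

Choose $j$ with $n/2<2^j\le n$, and use monotonicity in the number of particles. ∎

*Proof of Theorem 3.1.* The case $N=1$ follows from $\Delta^1=\sum_td_t$. Otherwise put $n=\lfloor N/2\rfloor\ge N/3$ and $\Theta=n^{-1}\sum_{t=0}^T\rho_t$. Let $W,W'$ be independent copies of $W^n$, with average $\bar W$.

By Lemma A.3(iii), $\mathbb E\zeta(\bar W)\le\mathbb E\zeta(W)\le\Theta$. Since $\zeta\ge1/7$ on $(0,1/2]$, it follows that $\mathbb P(W<1/2)\le\min(1,7\Theta)$.

On $[1/4,\infty)$ we have $\psi''\le4\zeta''$, and both functions vanish with their first derivatives at $1$. Hence $\psi\le4\zeta$ there. If instead $\bar W<1/4$, then $W<1/2$ and $\psi(\bar W)\le\varphi(\bar W)\le\log2+\varphi(W')$. Lemmas A.1 and B.2, together with (5), now give

$$
\Delta^N\le4\Theta+\min(1,7\Theta)\big(\log2+1032+3C_1\Theta\big)\le1.6\cdot10^6\,\Theta .
$$

This proves (1) with $C=5\cdot10^6$. ∎

## C. Proof of Theorem 3.2

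Take an arbitrary sequence of models in $\mathcal M(\omega)$ along which $N\to\infty$. Write

$$
D=\omega(0),\qquad\theta=\frac{T+1}N,\qquad\bar\chi=\frac1{T+1}\sum_{t=0}^T\chi_t .
$$

The time averages of $\chi_t$, $\kappa_t$ and $\rho_t$ are at most $D$, and $D\ge1$. We must show that $\Delta^N/\theta-\bar\chi/2\to0$.

### C.1 Coupling the smoothing chain

For $R>0$, let $A_t=\{x:V_{t+1}(\varphi(k_{t+1}(x,\cdot)))\le R\}$. By (3) and (4),

$$
V_t(A_t^c)\le\frac{1+d_{t+1}}R,\qquad Q_t(A_t^c)\le\Big(\frac{\kappa_t(1+d_{t+1})}R\Big)^{1/2}. \tag{8}
$$

Since $A_T$ is the whole space, it follows that

$$
\frac1{T+1}\sum_{t=0}^TV_t(A_t^c)\le\frac DR,\qquad\frac1{T+1}\sum_{t=0}^TQ_t(A_t^c)\le\sqrt{D/R}. \tag{9}
$$

We shall also need

$$
V_t(\varphi(r_t))\le5c_t. \tag{10}
$$

This is trivial for $t\in\{-1,T+1\}$. Otherwise take $R=4\kappa_{t-1}(1+d_t)$ in (8). Then $r_t\ge\frac12\int k_t(x,\cdot)\,Q_{t-1}(dx\mid A_{t-1})$, and Jensen's inequality bounds the left side of (10) by $\log2+R$.

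**Lemma C.1.** *Two chains $\xi,\xi'$ with transitions $k_t$, started arbitrarily at time $s$, have a Markovian coupling under which they stay together after meeting and*

$$
\sum_{t=s}^T\mathbb P\big(\xi_t\ne\xi'_t,\ \xi_t\in A_t,\ \xi'_t\in A_t\big)\le e^{2R}.
$$

*Proof.* We have $\min(z,z')\ge e^{-\varphi(z)-\varphi(z')}$. By Jensen's inequality, the transition laws from any two points of $A_t$ overlap in mass at least $e^{-2R}$. Couple each step maximally. The probability of a first meeting at time $t+1$ is then at least $e^{-2R}$ times the term with index $t$. These probabilities sum to at most one. ∎

### C.2 The lower bound

Fix $B,R>0$ and an integer $\ell\ge1$. Let $f_t=r_t\wedge B$ on $A_t$ and $f_t=B$ on $A_t^c$. Put $F=\sum_{t=0}^TV^N_t(f_t)$. Jensen's inequality gives $\Delta^N\ge-\mathbb EF-\log\mathbb E[W^Ne^{-F}]$. Expanding $W^N$ over trajectories gives

$$
\mathbb E[W^Ne^{-F}]=\mathbb E\big[e^{-\sum_tf_t(\xi_t)/N}\big]\prod_{t=0}^TV_t\big(e^{-f_t/N}\big)^{N-1}.
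$$

The log-Laplace transform of a $[0,B]$-valued variable has third derivative bounded in absolute value by $B^3$. Therefore

$$
-\log V_t(e^{-f_t/N})\ge\frac{V_t(f_t)}N-\frac{\operatorname{Var}_{V_t}f_t}{2N^2}-\frac{B^3}{6N^3},
$$

and consequently

$$
N\Delta^N\ge-N\log\mathbb E\big[e^{-\sum_tf_t(\xi_t)/N}\big]-\sum_{t=0}^T\Big(V_t(f_t)+\tfrac12\operatorname{Var}_{V_t}f_t+\frac{B^3}N\Big). \tag{11}
$$

Split $\{0,\dots,T\}$ into consecutive runs of length $\ell$, the last possibly shorter. For a run $I$ starting at $s+1$, let $S_I=\sum_{t\in I}f_t(\xi_t)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$
\mathbb E[e^{-S_I/N}\mid\xi_s=x]\le\exp\Big(-\frac{\mathbb E[S_I\mid\xi_s=x]}N+\frac{|I|\ell B^2}{2N^2}\Big).
$$

Couple a chain $\xi'$ started from $x$ at time $s$ with $\xi\sim Q$. The difference $f_t(\xi_t)-f_t(\xi'_t)$ is at most $B$. It is non-positive when the chains agree or when $\xi'_t\notin A_t$. Lemma C.1 thus gives, for every $x$,

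$$
\mathbb E[S_I\mid\xi_s=x]\ge\sum_{t\in I}\big(Q_t(f_t)-BQ_t(A_t^c)\big)-Be^{2R}.
$$

For the first run the last term can be omitted, since $s=-1$. There are at most $(T+1)/\ell$ other runs. The Markov property and (9) now bound the first term of (11) from below by

$$
\sum_{t=0}^TQ_t(f_t)-(T+1)\Big(B\sqrt{D/R}+\frac{Be^{2R}}\ell+\frac{\ell B^2}{2N}\Big).
$$

Next, $(r_t-f_t)^2\le(r_t-B)_+^2+B^2\mathbf 1_{A_t^c}$. By Lemma A.3(i),

$$
Q_t(f_t)-V_t(f_t)-\tfrac12\operatorname{Var}_{V_t}f_t=\tfrac12\chi_t-\tfrac12\operatorname{Var}_{V_t}(r_t-f_t)\ge\tfrac12\big(\chi_t-\tau_t(B)-B^2V_t(A_t^c)\big).
$$

Combining these estimates,

$$
\frac{\Delta^N}\theta-\frac{\bar\chi}2\ge-\Big(\frac{\omega(B)}2+\frac{B^2D}{2R}+B\sqrt{D/R}+\frac{Be^{2R}}\ell+\frac{\ell B^2}{2N}+\frac{B^3}N\Big).
$$

Let $N$, $\ell$, $R$ and $B$ tend to infinity, in that order. This proves $\liminf(\Delta^N/\theta-\bar\chi/2)\ge0$.

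### C.3 Comparison with a product estimator

From now on, block estimators use $n\to\infty$ particles unless marked otherwise, and $\ell=\lceil n^{1/8}\rceil$. Define

$$
\beta(a,t)=\mathbb E^*_{a,t}V_t(|h_{a,t}-r_t|)=\mathbb E\Big[r_a(X_a)\big|Z^n_{a,t}-\bar Z_{a,t}r_t(X_t)\big|\Big]\le2 .
$$

By (6), (7) and the triangle inequality, $\beta(a,t)\le\beta(s,t)$ whenever $a\le s<t$. Put $\beta_t=\beta(\max(t-\ell,-1),t)$.

**Lemma C.2.** *We have $\sum_{t=0}^T\beta_t=o(T+1)$.*

*Proof.* Let $s=\max(t-\ell,-1)$, and let $k_{s,t}$ be the density of $\xi_t$ given $\xi_s$ with respect to $V_t$. Let $\|\cdot\|$ denote the expected $L^1(Q_s\otimes V_t)$ norm. Since $\bar Z_{s,t}-1$ is the $V_t$-integral of $Z^n_{s,t}-k_{s,t}$,

$$
\beta_t\le2\|Z^n_{s,t}-k_{s,t}\|+\|k_{s,t}-r_t\|.
$$

To turn $Z^n_{s,t}$ into $k_{s,t}$, replace $V^n_j$ by $V_j$ at one interior time $j$ after another. Take absolute values inside the remaining integrals and use independence across times. The step at time $j$ then has norm at most

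$$
\mathbb E\iint\big|(V^n_j-V_j)(\pi(x,\cdot,z))\big|\,Q_{j-1}(dx)V_{j+1}(dz),
$$

where $\pi(x,x',z)=k_j(x,x')k_{j+1}(x',z)$ is the density of $\xi_{j-1:j+1}$ with respect to $Q_{j-1}\otimes V_j\otimes V_{j+1}$.

By Cauchy–Schwarz, the part $\pi\mathbf 1\{\pi\le\sqrt n\}$ contributes at most $n^{-1/4}$. By Markov's inequality, the rest contributes at most

$$
2Q(\pi>\sqrt n)\le2(\kappa_j+\kappa_{j+1})n^{-1/4}.
$$

Each $j$ occurs for at most $\ell$ values of $t$. So the time average of $\|Z^n_{s,t}-k_{s,t}\|$ is at most $6\ell Dn^{-1/4}$.

The norm $\|k_{s,t}-r_t\|$ is zero if $s=-1$. Otherwise, apply Lemma C.1 to chains started from independent draws of $Q_s$. The probability of disagreement is non-increasing in time, so

$$
\|k_{s,t}-r_t\|\le\frac2\ell\sum_{j=s}^{t-1}\mathbb P(\xi_j\ne\xi'_j)\le\frac2\ell\Big(e^{2R}+2\sum_{j=s}^{t-1}Q_j(A_j^c)\Big).
$$

By (9), the average of $\beta_t$ is at most $12\ell Dn^{-1/4}+2e^{2R}/\ell+4\sqrt{D/R}$. This tends to zero for $R=(\log n)/32$. ∎

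**Lemma C.3.** *Let $-1=t_0<\dots<t_J=T+1$, with $\ell(J-1)=o(T+1)$. The densities $g_t$ in Lemma A.3 can be chosen so that, summing over the blocks $(a,b)=(t_{j-1},t_j)$,*

$$
\sum_{(a,b)}\mathbb E[-\log U_{a,b}]\le\frac{T+1}n\Big(\frac{\bar\chi}2+o(1)\Big),\qquad\sum_{(a,b)}\mathcal K_{a,b}=o\Big(\frac{T+1}n\Big).
$$

*Proof.* For an interior time $t$ of a block $(a,b)$, we have $\beta(a,t)\le\beta_t$, with at most $\ell(J-1)$ exceptions in total. By Lemma C.2 there is a sequence $\epsilon\to0$, with $\epsilon\ge n^{-1/6}$, such that all these $\beta(a,t)$ sum to at most $\epsilon(T+1)$.

Put $B=\epsilon^{-1/2}$ and $\gamma=(\epsilon^{1/2}+\omega(B))^{1/2}$. Then $\gamma\to0$ and $B^3/(\gamma\sqrt n)\to0$. For $n$ so large that $\gamma<1$, define

$$
g_t=1+(1-\gamma)\big(r_t\wedge B-V_t(r_t\wedge B)\big).
$$

We have $g_t\ge\gamma$, $|g_t-1|\le B$ and $\operatorname{Var}_{V_t}g_t\le\chi_t$.

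For $z\ge\gamma$ we have $\psi(z)\le\frac12(z-1)^2+|z-1|^3/(2\gamma)$. The fourth moment of $V^n_t(g_t)-1$ is at most $3B^4/n^2$. Hence

$$
\mathbb E[-\log V^n_t(g_t)]=\mathbb E\psi(V^n_t(g_t))\le\frac{\chi_t}{2n}+\frac{3B^3}{2\gamma n^{3/2}},
$$

which gives the first claim.

For the second, note that $r_t-g_t$ is the centred version of $(r_t-B)_++\gamma(r_t\wedge B)$. Thus $V_t((r_t-g_t)^2)\le2\tau_t(B)+2\gamma^2\kappa_t$. Also, for $h,r\ge0$,

$$
(h-r)^2\le2B|h-r|+2(h-B)_+^2+2(r-B)_+^2 .
$$

Lemma A.3(i) therefore gives

$$
\mathbb E^*_{a,t}V_t\big((h_{a,t}-g_t)^2\big)\le4B\beta(a,t)+12\tau_t(B)+4\gamma^2\kappa_t .
$$

By Lemma A.3(ii), $\sum\mathcal K_{a,b}\le(16+4D)\gamma(T+1)/n$. ∎

### C.4 The upper bound

By passing to subsequences, we may assume that $\theta$ is bounded or tends to infinity. Fix $\eta\in(0,1/2)$, and split the particles at each time into groups of sizes $n=N-n'$ and $n'=\lceil\eta N\rceil$. For any partition covered by Lemma C.3,

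$$
\sum_{(a,b)}\mathbb E[-\log U_{a,b}]\le\theta\big(\bar\chi/2+\eta D+o(1)\big),\qquad\sum_{(a,b)}\mathcal K_{a,b}=o(\theta). \tag{12}
$$

**Case 1: $\theta\le\theta_0<\infty$.** Use the single block $(-1,T+1)$, with product estimator $U$. Let $W,W'$ be the normalised likelihood estimators from the two groups. The KL divergence dominates the squared Hellinger distance, so $\mathbb E(\sqrt W-\sqrt U)^2=o(\theta)$.

Fix $\varepsilon\in(0,1)$. The map $z\mapsto\psi(z^2\vee\varepsilon)^{1/2}$ is Lipschitz on $[0,\infty)$, because its derivative has finite one-sided limits at $\sqrt\varepsilon$, at $1$ and at infinity. Moreover, $\mathbb E\psi(U\vee\varepsilon)\le\mathbb E\psi(U)=\mathbb E[-\log U]$. The triangle inequality in $L^2$ and (12) give

$$
\mathbb E\psi(W\vee\varepsilon)\le\theta\big(\bar\chi/2+\eta D+o(1)\big).
$$

In particular, $\mathbb P(W<\varepsilon)\le\theta(D+o(1))/\psi(\varepsilon)$.

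Put $\bar W=(1-\eta^2)W+\eta^2W'$. If $W\ge\varepsilon$, convexity gives $\psi(\bar W)\le\psi(W)+\eta^2\psi(W')$. If $W<\varepsilon$, then $\eta^2W'\le\bar W\le1+W'$, and so $\psi(\bar W)\le\psi(W')+1+2\log(1/\eta)$.

Theorem 3.1 gives $\mathbb E\psi(W')\le CD\theta/\eta$. By Lemma A.1 and the independence of $W$ and $W'$,

$$
\limsup\Big(\frac{\Delta^N}\theta-\frac{\bar\chi}2\Big)\le(1+C)D\eta+\frac D{\psi(\varepsilon)}\Big(\frac{CD\theta_0}\eta+1+2\log\frac1\eta\Big).
$$

Let $\varepsilon\to0$ and then $\eta\to0$.

**Case 2: $\theta\to\infty$.** Fix a positive integer $\Lambda$, and put $m=\Lambda N$. We cut at the set $\mathcal C$ of times in $\{0,\dots,T\}$ that lie in one residue class modulo $m$. The number $J$ of blocks satisfies $\theta/\Lambda\le J\le\theta/\Lambda+2$, so Lemma C.3 applies.

By Markov's inequality, we can choose the class so that each of the following two sums is at most three times its mean over all classes. By (5) and Lemma C.2, this gives

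$$
\sum_{t\in\mathcal C}(c_{t-1}+c_t+c_{t+1})\le33DJ,\qquad\sum_{t\in\mathcal C}\beta_t=o(J). \tag{13}
$$

By Lemma A.2, $\Delta^N\le\sum_{(a,b)}\mathbb E[-\log Z^N_{a,b}]$. For one block, let $Z,Z'$ be the estimators from the two groups, and write $U=U_{a,b}$. Define

$$
G=\{Z\ge Ur_b(X_b)/2\},\qquad p_{a,b}=\mathbb P(G^c).
$$

*Few blocks fail.* For $\varepsilon\in(0,1)$, split $G^c$ according to whether $r_a(X_a)Ur_b(X_b)<\varepsilon$. Markov's inequality and (10) give

$$
p_{a,b}\le\frac{5c_a+5c_b+\mathbb E\varphi(U)}{\log(1/\varepsilon)}+\frac2\varepsilon\,\mathbb E\big[r_a(X_a)\,|Z-Ur_b(X_b)|\big].
$$

Since $\mathbb EU=1$, we have $\mathbb E\varphi(U)\le1+\mathbb E[-\log U]$. By (12) and (13), the numerators in the first term sum to $\mathcal O(J)$, with a constant independent of $\varepsilon$.

By Pinsker's inequality, the last expectation is at most $\beta(a,b)+(2\mathcal K_{a,b})^{1/2}$. Here $\beta(a,b)\le\beta_b$ for $b\in\mathcal C$, because $m\ge\ell$, and $\beta(a,T+1)=0$. By (12), (13) and Cauchy–Schwarz, these expectations sum to $o(J)$. Since $\varepsilon$ is arbitrary,

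$$
\sum_{(a,b)}p_{a,b}=o(J). \tag{14}
$$

*The cost of one block.* On $G$ we have $(Z+Z')/2\ge Ur_b(X_b)/4$. On $G^c$ we use $(Z+Z')/2\ge Z'/2$. Lemma A.1 and (10) give

$$
\mathbb E[-\log Z^N_{a,b}]\le\mathbb E[-\log U]+1+\log4+5c_b+\mathbb E[\varphi(Z');G^c]. \tag{15}
$$

The event $G$ and the variable $Z'$ share only their endpoints. Put $a'=a+1$ if $a\ge0$, and $a'=a$ otherwise. Put $b'=b-1$ if $b\le T$, and $b'=b$ otherwise. Cut $Z'$ at $a'$ and $b'$ by Lemma A.2. By (3), the outer pieces, when present, cost at most $c_a$ and $c_b$ in expectation. The middle piece is independent of $G$. Hence

$$
\mathbb E[\varphi(Z');G^c]\le c_a+c_b+p_{a,b}\,\Gamma^{n'}(a',b').
$$

*Summing the costs.* For any fixed $B$, (2) and (5) imply

$$
\sum_{(a,b)}p_{a,b}\sum_{a<t<b}\kappa_tc_t\le2Bm\sum_{(a,b)}p_{a,b}+3(T+1)\omega(B).
$$

The first term on the right is $o(T+1)$ by (14). Now sum (15) over the blocks, and use (12), (13) and Lemma B.2. For an absolute constant $C_2$, we obtain

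$$
\limsup\Big(\frac{\Delta^N}\theta-\frac{\bar\chi}2\Big)\le\eta D+\frac{C_2D}\Lambda+\frac{3C_1\omega(B)}\eta .
$$

Let $B\to\infty$, then $\Lambda\to\infty$ and $\eta\to0$. Together with Case 1 and Appendix C.2, this proves Theorem 3.2. ∎

## D. Proofs of the propositions in Section 3

### D.1 Proof of Proposition 3.1

Let $q\ge2$ be an integer, and put $N=q^2$ and $\varepsilon=e^{-q^2}$. Take $T=1$, with $V_0$ and $V_1$ uniform on $[0,1]$, and set

$$
k_0(x)=\varepsilon+(1-\varepsilon)q\,\mathbf 1\{x\le1/q\},\qquad
k_1(x,x')=\begin{cases}\varepsilon+(1-\varepsilon)N\,\mathbf 1\{x'\le1/N\},&x\le1/q,\\1,&x>1/q.\end{cases}
$$

Then $\kappa_0\le q$, $\kappa_1\le q^2$, $d_0\le q^2$ and $d_1\le q$.

With probability $(1-1/N)^N\ge1/4$, no particle at time $1$ lies in $[0,1/N]$. Every trajectory then has $k_0k_1\le q\varepsilon<1$. Therefore

$$
\Delta^N\ge\tfrac14\psi(q\varepsilon)\ge\tfrac14(q^2-1-\log q)\ge q^2/8 .
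$$

The modified right side of (1) is at most

$$
Cq^{-2}\big[q(1+q^2)+q^{\alpha_1+2\alpha_2}(1+q)^{\alpha_3}\big].
$$

This is $o(q^2)$ as $q\to\infty$, because $\alpha_1+2\alpha_2+\alpha_3<4$. ∎

### D.2 Proof of Proposition 3.2

Let $r=\prod_{t=0}^Tk_t$. Under $V$, the factors with even $t$ are independent, and so are those with odd $t$. Since $V(\sqrt{k_t})=1-\delta_t/2$, Cauchy–Schwarz gives

$$
V(r^{1/4})\le\prod_{t=0}^T(1-\delta_t/2)^{1/2}\le\exp\Big(-\frac14\sum_{t=0}^T\delta_t\Big).
$$

By Jensen's inequality and the subadditivity of $z\mapsto z^{1/4}$,

$$
\mathcal L^{\widetilde N}_{\rm IWAE}-\log p(y_{0:T})\le4\log\mathbb E\Big[\Big(\frac1{\widetilde N}\sum_{i=1}^{\widetilde N}r(X^i_{0:T})\Big)^{1/4}\Big]\le3\log\widetilde N-\sum_{t=0}^T\delta_t .
$$

Combining this with Theorem 3.1 proves the proposition. ∎
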